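# On the closure rank of disjunctive cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal L$ be a family of lattice-free convex sets in $\mathbb R^m$. For rational polyhedral data and families containing the splits, Del Pia characterized the valid inequalities that follow from finitely many disjunctive cuts from $\mathcal L$. We characterize those that follow from finitely many rounds of the $\mathcal L$-closure, where each round applies all the cuts at once and need not produce a polyhedron. The criterion is different, and it depends on feasible points at which the inequality is slack. We assume that the relaxation is a line-free sum of a compact convex set and a rational cone, and that $\mathcal L$ satisfies a covering condition much weaker than containing the splits. For compact relaxations this condition cannot be weakened. We also determine exactly the families for which Del Pia's criterion is correct, and we extend that criterion to the same convex relaxations, with lines and real coefficients allowed.

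## 1 Introduction

The disjunctive cuts of Balas [4] include most general-purpose cutting planes for mixed integer programming. Cook, Kannan and Schrijver [8] showed that a family of such cuts can fail to produce a valid inequality, however often it is applied. This paper describes when that happens. We begin with the notation.

A *relaxation* is a set $K=B+R\subseteq\mathbb R^{m+n}$, where $m\ge1$, $B$ is a nonempty compact convex set, and $R$ is a rational polyhedral cone. Nonempty rational polyhedra and nonempty compact convex sets are relaxations. A point $z=(x,y)$ is *$x$-integral* if $x\in\mathbb Z^m$, and $K_I$ is the convex hull of the $x$-integral points of $K$. We put $\operatorname{proj}z=x$, and say that $z$ lies *over* $X\subseteq\mathbb R^m$ if $x\in X$.

A *lattice-free set* is a closed convex subset of $\mathbb R^m$ whose interior is nonempty and contains no integral point. For primitive $a\in\mathbb Z^m$ and $\beta\in\mathbb Z$, the set $\{ax=\beta\}$ is an *integral hyperplane* and $\{\beta\le ax\le\beta+1\}$ is a *split*. Given a closed convex set $Q\subseteq\mathbb R^{m+n}$ and a family $\mathcal L$ of lattice-free sets, let

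$$Q^L=\operatorname{cl}\operatorname{conv}\{z\in Q:\operatorname{proj}z\notin\operatorname{int}L\},\qquad \mathcal L(Q)=Q\cap\bigcap_{L\in\mathcal L}Q^L .$$

The inequalities valid for $Q^L$ are the *$L$-cuts* for $Q$, and $\mathcal L(Q)$ is the *$\mathcal L$-closure* of $Q$. An inequality has *finite $\mathcal L$-rank* if it is valid for $(\cdots(K^{L_1})\cdots)^{L_k}$ for some $L_1,\dots,L_k\in\mathcal L$. It has *finite closure rank* if it is valid for the $k$-fold closure $\mathcal L^k(K)$ for some $k$. The first property implies the second.

Let $cx+dy\le\gamma$ be valid for $K_I$. Then $\operatorname{proj}\{z\in K_I:cx+dy=\gamma\}$ is an integral polyhedron (Lemma 1). We call a face $M$ of it *critical* if some point of $K$ over $M$ violates the inequality. A subset of $\mathbb R^m$ is *covered* if it lies in $\operatorname{int}L$ for some $L\in\mathcal L$. The face $M$ is *$\mathcal L$-included* if $\operatorname{relint}M$ is covered.

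Extending work of Dey and Louveaux [13] and of Basu, Cornuéjols and Margot [6], Del Pia proved the following [11, Theorem 1]. Suppose that $K$ and the members of $\mathcal L$ are rational polyhedra, and that $\mathcal L$ contains the splits. Then a rational valid inequality has finite $\mathcal L$-rank if and only if all its critical faces are $\mathcal L$-included.

This theorem leaves two questions. The first, raised in [11], is what happens when splits are missing from $\mathcal L$. The second concerns closure rank, which is the classical notion of rank. Finite sequences are used in [11] because the $\mathcal L$-closure need not be generated by a finite subfamily. Finite generation is known for splits [8] and for rational maximal lattice-free polyhedra of bounded max-facet-width [1, 2]. For more general families Averkov [2] identified the limit of the closures, but this does not tell which inequalities are reached after finitely many rounds.

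We need three more definitions. A set $X\subseteq\mathbb R^m$ is *covered in the limit* if each of its compact subsets is covered.

For a critical face $M$, let $N(M)$ be the smallest face of $\operatorname{proj}K_I$ containing $M$. We say that $M$ is *$\mathcal L$-included in the limit* if $\operatorname{relint}M$ lies in a convex subset of $\operatorname{aff}N(M)$ that is open in $\operatorname{aff}N(M)$ and is covered in the limit.

Finally, let $W\subseteq\mathbb R^m$ be a rational subspace. For a hyperplane $H$, let $W_H$ consist of the vectors of $W$ parallel to $H$. The family $\mathcal L$ is *$W$-adequate* if the following hold.

- **(A1)** If $V\subseteq W$ is a rational subspace and $x+V$ contains no integral point, then $x+V$ lies in an open convex set that is covered.
- **(A2)** If $H$ is an integral hyperplane and $D\subseteq H$ is bounded, then each open side of $H$ contains an open convex set $O$ that is covered and satisfies $D+W_H\subseteq\operatorname{cl}O$.

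It is *$W$-adequate in the limit* if the same holds with "covered in the limit" in place of "covered".

For a rational subspace $V$, lattice duality gives

$$(x+V)\cap\mathbb Z^m=\emptyset\iff ax\notin\mathbb Z\text{ for some primitive }a\in\mathbb Z^m\cap V^\perp. \tag{1}$$

Hence a family containing the splits is $W$-adequate for every $W$. So is the family of all slabs $\{\beta\le ax\le\beta+2/3\}$, with $a$ primitive and $\beta\in\mathbb Z$. The lattice-free simplices are $\{0\}$-adequate, and they are $W$-adequate in the limit for every $W$. The last two families contain no split.

Our main result is the following.

**Theorem 1.** *Let $K=B+R$ be a relaxation, let $W\supseteq\operatorname{proj}R$ be a rational subspace, and let $\mathcal L$ be a family of lattice-free sets. Let $cx+dy\le\gamma$ be valid for $K_I$, with real coefficients.*

*(a) If $\mathcal L$ is $W$-adequate, then the inequality has finite $\mathcal L$-rank if and only if every critical face is $\mathcal L$-included.*

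*(b) If $\mathcal L$ is $W$-adequate in the limit and $K$ contains no line, then the inequality has finite closure rank if and only if every critical face is $\mathcal L$-included in the limit.*

*Both "only if" statements hold for every family and every relaxation.*

Part (a) contains Del Pia's theorem. Part (b) does not require the closures to be polyhedra. The next example shows that its criterion is different, and that the face $N(M)$ cannot be left out.

**Example.** Let $T=\operatorname{conv}\{(0,0),(2,0),(0,2)\}$ be the triangle of [8]. For $i\ge2$, let $T_i$ be $T$ shrunk about its centroid by the factor $1-1/i$. Let $\mathcal L$ consist of the splits of $\mathbb R^3$ and the prisms $T_i\times[-1/i,1/i]$. Consider the inequality $y\le0$ for

$$K=\operatorname{conv}\Big((T\times\{0\}\times\{0\})\ \cup\ (T\times\{\pm1\}\times\{-1\})\ \cup\ \{(\tfrac12,\tfrac12,0,1)\}\Big)\subseteq\mathbb R^{3+1}$$

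and for $K'=K\cap\{y\ge0\}$. In both cases the only critical face is $M=T\times\{0\}$. It is not $\mathcal L$-included, so the $\mathcal L$-rank is infinite.

For $K'$ we have $N(M)=M$, and the prisms cover $\operatorname{relint}M$ in the limit. So the closure rank is finite.

For $K$ we have $N(M)=T\times[-1,1]$. A given ball lies in only finitely many members of $\mathcal L$, so an open subset of $\mathbb R^3$ that is covered in the limit is covered. So the closure rank is infinite, although $K$ and $K'$ differ only in points with $y<0$.

We derive four corollaries. The first shows that adequacy is the exact replacement for the assumption on splits in [11].

**Corollary 2.** *Let $W$ be a rational subspace. The equivalence in Theorem 1(a) holds for all relaxations with $\operatorname{proj}R\subseteq W$ if and only if $\mathcal L$ is $W$-adequate. The equivalence in Theorem 1(b) holds for all compact relaxations if and only if $\mathcal L$ is $\{0\}$-adequate in the limit.*

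For the remaining families our conditions are thus necessary but not sufficient, and we give no characterization. The next corollary is a closure version of the main result of [6], and of [11, Corollary 2] for polytopes.

**Corollary 3.** *Let $\mathcal L$ be $\{0\}$-adequate in the limit, and let $L_0$ be a lattice-free polytope. All $L_0$-cuts for all compact relaxations have finite closure rank if and only if the following holds: for every face $G$ of $(L_0)_I$ that meets $\operatorname{int}L_0$, the set $\operatorname{relint}G$ lies in an open convex subset of $\mathbb R^m$ that is covered in the limit.*

Del Pia and Weismantel [12] proved that cuts from integral lattice-free polyhedra yield the mixed integer hull of every rational polyhedron. We can describe all families whose closures do so for line-free polyhedra.

**Corollary 4.** *Let $\mathcal L$ be any family of lattice-free sets. Every line-free rational polyhedron $P\subseteq\mathbb R^{m+n}$, for every $n$, satisfies $\mathcal L^k(P)=P_I$ for some $k$ if and only if the interior of every integral lattice-free polytope is covered in the limit.*

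The last corollary concerns the $k$-lattice-free closure, studied for example in [7].

**Corollary 5.** *Let $k\ge2$, and let $\mathcal L$ consist of all lattice-free polyhedra, rational or not, with at most $k$ facets. For every relaxation, a valid inequality has finite closure rank if and only if it has finite $\mathcal L$-rank.*

Several ingredients of the proofs come from earlier work. The induction by tilting inequalities, parts (i) and (ii) of Lemma 2, and the idea of Lemma 5 are from [11]. Lemma 4 is a convergence statement in the line of [16, 12, 2], and its extreme point argument follows [2]. Lower bounds that exhibit one point surviving all disjunctions appear in [14, 10]. Limits of lattice-free sets were used in [5, 3] to compare single rounds of cuts for corner polyhedra. Lemma 3(ii) is related to the hereditary property of faces studied in [9].

Section 2 contains the proof of Theorem 1, and Section 3 those of the corollaries. We identify an affine function $g$ with the inequality $g\le0$, and put $f=cx+dy-\gamma$. If $g$ is valid for $K_I$, we write

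$$F_g=\{z\in K_I:g(z)=0\},\qquad M_g=\operatorname{proj}F_g .$$

We often use that $\operatorname{relint}M\subseteq\operatorname{relint}N$ when $N$ is the smallest face of a polyhedron containing the convex set $M$.

## 2 Main result

The set $K_I$ need not be a polyhedron, but it behaves like one with respect to a single inequality. The argument is that of Meyer [15].

**Lemma 1.** *Let $K_I\neq\emptyset$, and let $g$ be valid for $K_I$.*

*(i) The function $g$ is bounded above on $K$. The image of $K_I$ under $z\mapsto(x,g(z))$ is a polyhedron, and $\operatorname{proj}K_I$ and $M_g$ are integral polyhedra.*

*(ii) Let $F_g\ne\emptyset$, let $g'$ be valid for $F_g$, and suppose that $g$ or $g'$ depends only on $x$. For all small $\varepsilon>0$, the function $g+\varepsilon g'$ is valid for $K_I$, and $F_{g+\varepsilon g'}=F_g\cap\{g'=0\}$.*

*Proof.* (i) Let $r_1,\dots,r_s$ be integral generators of $R$. Let $S$ be the set of $x$-integral points of $B+\sum_i[0,1]r_i$. The $x$-integral points of $K$ are the sums of a point of $S$ and a nonnegative integral combination of the $r_i$. Hence $K_I=\operatorname{conv}S+R$. So the linear part of $g$ is nonpositive on $R$, and $g$ is bounded above on $K$.

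The set $S$ is a finite union of compact convex sets, on each of which $x$ is constant. Each of them is mapped onto a segment. Thus the image of $K_I$ is generated by finitely many points and directions with integral $x$-parts. The same holds for its faces, and the claims on the projections follow.

(ii) By the argument in (i), $g$ and $g'$ can be viewed as affine functions on one finitely generated image of $K_I$. On directions we evaluate their linear parts. For small $\varepsilon$, each generator with $g<0$ has $g+\varepsilon g'<0$. The other generators generate the image of $F_g$, so they have $g'\le0$. ∎

The next lemma gives the necessity of both conditions.

**Lemma 2.** *Let $M$ be a critical face. Let $Q\supseteq K_I$ be a closed convex set that contains a point over $M$ with $f>0$.*

*(i) $Q$ contains a point with $f>0$ over each point of $\operatorname{relint}M$.*

*(ii) If $M$ is not $\mathcal L$-included, then $Q^L$ contains a point over $M$ with $f>0$, for each $L\in\mathcal L$.*

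*(iii) If $M$ is not $\mathcal L$-included in the limit, then $\mathcal L(Q)$ contains a point over $M$ with $f>0$.*

*Proof.* Each point of $\operatorname{relint}M$ is the projection of a convex combination of the given point, with positive weight, and a point of $F_f$. This proves (i). For (ii), apply (i) at a point of $\operatorname{relint}M\setminus\operatorname{int}L$.

For (iii), fix $p\in Q$ with $f(p)>0$ over some $x_0\in\operatorname{relint}M$. Let $N=N(M)$ and $k=\dim N$. Since $x_0\in\operatorname{relint}N$, there are $w_0,\dots,w_k\in K_I$ that project to the vertices of a $k$-simplex in $N$ with barycenter $x_0$. Choose $\delta\in(0,1)$ with

$$(1-\delta)f(p)+\delta\sum_i f(w_i)>0. \tag{2}$$

Put $p_i=(1-\delta)p+\delta w_i$ and $\Delta=\operatorname{proj}\operatorname{conv}\{p_0,\dots,p_k\}$. The set $O=\operatorname{relint}\operatorname{conv}(\Delta\cup M)$ is open in $\operatorname{aff}N$. It contains $x_0$, and therefore $\operatorname{relint}M$. By hypothesis some compact set $X\subseteq O$ is not covered. Enlarging $X$, we may assume that it is a polytope.

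Each vertex of $X$ is a convex combination of $x_0$, with positive weight, and a point of $\operatorname{conv}(\Delta\cup M)$. Lifting these combinations gives $\varepsilon>0$ and points $v_1,\dots,v_l\in F_f$ over $M$ with the following property. Every point of $X$ is the projection of a convex combination

$$z=\sum_i\lambda_ip_i+\sum_j\mu_jv_j\in Q,\qquad \lambda:=\sum_i\lambda_i\ge\varepsilon. \tag{3}$$

Define

$$p^*=\frac{(1-\delta)p+\delta\sum_iw_i+\varepsilon^{-1}\sum_jv_j}{(1-\delta)+\delta(k+1)+\varepsilon^{-1}l}.$$

This point lies over $M$, and $f(p^*)>0$ by (2).

Let $L\in\mathcal L$, and take $z$ as in (3) over a point of $X\setminus\operatorname{int}L$. The vector

$$z+\delta\sum_i(\lambda-\lambda_i)w_i+\sum_j(\lambda/\varepsilon-\mu_j)v_j$$

is $\lambda$ times the numerator of $p^*$. Its coefficients are nonnegative and sum to $\lambda$ times the denominator. Hence $p^*\in\operatorname{conv}(\{z\}\cup K_I)\subseteq Q^L$. Since $p^*$ does not depend on $L$, it belongs to $\mathcal L(Q)$. ∎

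We prove sufficiency in (a) and (b) together. In Lemmas 3–7 we assume the hypotheses of one of the two parts, and we use the following terms.

- In case (a), an *iterate* is a set obtained from $K$ by finitely many operations $Q\mapsto Q^L$ with $L\in\mathcal L$. *Usable* means covered.
- In case (b), an *iterate* is a set $\mathcal L^k(K)$. *Usable* means covered in the limit.

Iterates are closed convex sets between $K_I$ and $K$. By monotonicity of the operations, any finitely many iterates contain a common iterate. An affine function is *derivable* if it is valid for some iterate.

**Lemma 3.** *Let $Q$ be an iterate, and let $g$ be affine and bounded above on $K$.*

*(i) If $\{z\in Q:g(z)>0\}$ lies over a usable set, then $g$ is derivable.*

*(ii) In case (b), let $h$ be valid for $Q$. If $\{z\in Q:g(z)>0,\ h(z)=0\}$ lies over a usable set, then $g$ is valid for $\mathcal L(Q)\cap\{h=0\}$.*

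*Proof.* In case (a), statement (i) follows from the definition of $Q^L$. In case (b) it is (ii) with $h=0$.

To prove (ii), note that $R$ is pointed. So there is an affine function $e$, with $e\ge1$ on $K$, whose linear part is positive on $R\setminus\{0\}$. Fix $\varepsilon>0$. The sets

$$Z_\mu=\{z\in Q:\ g-\varepsilon e+\mu h\ge0\},\qquad\mu\ge0,$$

are compact and decrease with $\mu$. On their intersection we have $h=0$ and $g>0$. This intersection therefore projects onto a compact subset of a usable set, and so it lies over $\operatorname{int}L$ for some $L\in\mathcal L$.

By compactness, some $Z_\mu$ lies over $\operatorname{int}L$. Then $g-\varepsilon e+\mu h$ is valid for $Q^L$, and so $g\le\varepsilon e$ on $\mathcal L(Q)\cap\{h=0\}$. Now let $\varepsilon\to0$. ∎

Condition (A1) yields the inequalities that are nowhere tight on $K_I$. We use two facts from [17, Theorems 18.5 and 18.6]. A nonempty line-free closed convex set is the convex hull of its extreme points plus its recession cone. Each of its extreme points is a limit of exposed points.

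**Lemma 4.** *If $g$ is bounded above on $K$ and negative on $K_I$, then $g$ is derivable.*

*Proof.* Choose $\eta>0$ with $g\le-\eta$ on $K_I$, using Lemma 1(i) if $K_I\ne\emptyset$. Let $R_0$ be the face of $R$ on which the linear part of $g$ vanishes. Its span $U$ is a rational subspace. For each iterate $Q$ put

$$\tilde Q=\operatorname{cl}(Q+R+U)\subseteq K+U.$$

We regard these sets as subsets of $\mathbb R^{m+n}/U$. There the linear part of $g$ is negative on the nonzero vectors of $R+U$. So this cone is pointed, and the sets $\tilde Q\cap\{g\ge0\}$ are compact.

Suppose that $g$ is not derivable. Then these compact sets have the finite intersection property, so $T=\bigcap_Q\tilde Q$ meets $\{g\ge0\}$. The recession cone of $T$ is $R+U$. By the two facts above, $T$ has an exposed point $\bar z+U$ with $g(\bar z)>-\eta$.

The set $\bar z+U$ contains no $x$-integral point. Indeed, such a point would lie in $K+U$. Adding to it a large integer multiple of an integral vector of $\operatorname{relint}R_0$ would give an $x$-integral point of $K$ with $g>-\eta$. So by (A1), the set $\operatorname{proj}(\bar z+U)$ lies in a usable open convex set $O$. Necessarily $O+\operatorname{proj}U=O$.

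Let $g'$ be an affine function on the quotient that vanishes at $\bar z+U$ and is negative on the rest of $T$. Its linear part is negative on the nonzero vectors of $R+U$. As $Q$ and $\varepsilon>0$ vary, the sets $\tilde Q\cap\{g'\ge-\varepsilon\}$ form a downward directed family of compact sets. Their intersection is the single point $\bar z+U$, so one of them lies over $O$.

By Lemma 3(i), $g'+\varepsilon$ is derivable for some $\varepsilon>0$. It is then valid for some $\tilde Q$, and hence for $T$. But it is positive at $\bar z$, a contradiction. ∎

In the next three lemmas we assume $K_I\ne\emptyset$. Condition (A2) is used only in the first of them.

**Lemma 5.** *Let $g$ be valid for $K_I$, and let $h$ be a nonconstant rational affine function of $x$ that vanishes on $M_g$. If some iterate $Q$ satisfies $h<0$ on $Q\cap\{g>0\}$, then $g$ is derivable.*

*Proof.* By Lemma 4 we may assume $M_g\neq\emptyset$. Then $H=\{h=0\}$ is an integral hyperplane, and the recession cone of $M_g$ lies in $W_H$. Choose an $(m-1)$-dimensional polytope $D\subseteq H$ with $M_g\subseteq\operatorname{relint}(D+W_H)$.

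Take $O\subseteq\{h<0\}$ as in (A2), and let $p\in O$. The polyhedron $\Pi=\operatorname{conv}(D\cup\{p\})+W_H$ lies in $\operatorname{cl}O$, so its interior lies in $O$. Let $h\le0,h_1\le0,\dots,h_k\le0$ be its facet inequalities. Each $h_j$ is negative on $M_g$.

By Lemma 1(ii), each $g+\varepsilon h_j$ is negative on $K_I$ for small $\varepsilon>0$. By Lemma 4, all these functions are valid for some iterate $Q'\subseteq Q$. A point of $Q'$ with $g>0$ satisfies $h<0$ and $h_j<0$ for all $j$. It therefore lies over $O$, and Lemma 3(i) applies. ∎

Supporting hyperplanes of an iterate may be irrational, and then Lemma 5 cannot be applied to them directly. The next lemma overcomes this by several rational steps.

**Lemma 6.** *Let $g$ be valid for $K_I$, with $M_g\ne\emptyset$. If $g+u$ is derivable for some real affine function $u$ of $x$ that vanishes on $M_g$, then $g$ is derivable. Consequently, some iterate projects onto $\operatorname{proj}K_I$.*

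*Proof.* The space $\mathcal U$ of affine functions of $x$ that vanish on $M_g$ has a rational basis $h_1,\dots,h_k$. Its nonzero elements are nonconstant. Apply Lemma 1(ii) to the functions $\pm h_i$ and take convex combinations. This gives an open box

$$\Omega=\Big\{\sum_i t_ih_i:\ |t_i|<\delta\Big\}$$

such that, for all $v\in\Omega$, the function $g+v$ is valid for $K_I$ and $M_{g+v}=M_g$.

Suppose that $w\in\mathcal U$ and that $g+w$ is derivable. Let $v\in\Omega$ be such that $w-v$ is a positive multiple of a nonzero rational $h\in\mathcal U$. On an iterate where $g+w\le0$, the condition $g+v>0$ forces $h<0$. Hence $g+v$ is derivable by Lemma 5.

Rational elements are dense in $\mathcal U$, so at most one such step leads from $u$ into $\Omega$. At most $k$ further steps, each setting one coordinate $t_i$ to zero, lead to $0$. Thus $g$ is derivable.

For the last claim, let $h\le0$ be one of finitely many inequalities defining $\operatorname{proj}K_I$. If $M_h=\emptyset$, then $h$ is derivable by Lemma 4. Otherwise apply the first claim with $g=h$ and $u=-h$. ∎

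**Lemma 7.** *Let $g$ be valid for $K_I$. If some iterate has no point with $g>0$ over $M_g$, then $g$ is derivable.*

*Proof.* By Lemma 4 we may assume $M_g\neq\emptyset$. By Lemma 6 we may assume that the given iterate $Q$ projects onto $\operatorname{proj}K_I$. Let $N$ be the smallest face of $\operatorname{proj}K_I$ containing $M_g$, and let $x_0\in\operatorname{relint}M_g\subseteq\operatorname{relint}N$.

The function $\varphi(x)=\sup\{g(x,y):(x,y)\in Q\}$ is finite and concave on $N$, and it vanishes on $M_g$. It has a supergradient at the relative interior point $x_0$. So there is an affine function $u$ with $u(x_0)=0$ and $\varphi+u\le0$ on $N$. In particular $u\le0$ on $M_g$, with equality at $x_0$. Hence $u$ vanishes on $M_g$.

If $N=\operatorname{proj}K_I$, then $g+u$ is valid for $Q$, and Lemma 6 applies. Otherwise let $h\le0$ be a rational inequality defining the face $N$. By Lemma 1(ii), for small $\varepsilon>0$ the function $g'=h+\varepsilon(g+u)$ is valid for $K_I$, and $M_{g'}\subseteq N$. A point of $Q$ with $g'>0$ cannot lie over $N$, so it has $h<0$. By Lemma 5, the function

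$$g'/\varepsilon=g+(u+h/\varepsilon)$$

is derivable. Since $u+h/\varepsilon$ vanishes on $M_g$, Lemma 6 applies again. ∎

We can now prove the main result.

**Proof of Theorem 1.** Necessity follows by applying Lemma 2(ii) or Lemma 2(iii) repeatedly, starting from $Q=K$. Lemma 2 uses neither adequacy nor the absence of lines.

We turn to sufficiency. If $K_I=\emptyset$, then Lemma 4 with the constant function $g=1$ shows that some iterate is empty. So assume $K_I\ne\emptyset$. We argue by induction on $\dim M_f$, over all valid $f$ that satisfy the condition. If $M_f$ is empty or is not critical, Lemma 7 applies to the iterate $K$. We may therefore assume that $M=M_f$ is critical.

Let $A=\mathbb R^m$ in case (a), and $A=\operatorname{aff}N(M)$ in case (b). By hypothesis, $\operatorname{relint}M$ lies in a usable convex set $O\subseteq A$ that is open in $A$. Fix $x_0\in\operatorname{relint}M$, and a simplex $\Delta\subseteq O$ of dimension $\dim A$ with $x_0\in\operatorname{relint}\Delta$. The polyhedron $\Pi=\operatorname{cl}\operatorname{conv}(M\cup\Delta)$ lies in $\operatorname{cl}O$, so $\operatorname{relint}\Pi\subseteq O$. Using its facets, write

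$$\Pi=\{x\in A:h_1(x)\le0,\dots,h_k(x)\le0\}.$$

Then $h_j(x_0)<0$ for all $j$.

By Lemma 1(ii), for small $\varepsilon>0$ each $f_j=f+\varepsilon h_j$ is valid for $K_I$, and $M_{f_j}=M\cap\{h_j=0\}$. This is a face of $M$ that misses $x_0$, so it has smaller dimension. The functions $f_j$ and $f$ agree over $M_{f_j}$. Hence every face that is critical for $f_j$ is critical for $f$. Whether a face is $\mathcal L$-included, or $\mathcal L$-included in the limit, does not depend on the inequality. By induction, each $f_j$ is derivable.

Choose an iterate $Q$ for which all $f_j$ are valid. By Lemma 6 we may assume that $Q$ projects onto $\operatorname{proj}K_I$. A point of $Q$ over $A$ with $f>0$ satisfies $h_j<0$ for all $j$, so it lies over $O$.

In case (a), Lemma 3(i) now shows that $f$ is derivable.

In case (b), let $h\le0$ define the face $N(M)$ of $\operatorname{proj}K_I$, with $h=0$ if this face is the whole polyhedron. By Lemma 3(ii), the iterate $\mathcal L(Q)$ has no point with $f>0$ over $N(M)$, and so none over $M$. By Lemma 7, $f$ is derivable. ∎

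## 3 Corollaries

We first show that, when adequacy fails, the criteria already fail for a rational pure integer program.

**Proof of Corollary 2.** One direction is Theorem 1. For the other, note that an inequality has no critical face when $n=0$. It therefore suffices to find a rational polyhedron $P\subseteq\mathbb R^m$, with recession cone in $W$, and a valid inequality that every iterate violates. We use "iterate" and "usable" as in Section 2, with $W=\{0\}$ in case (b).

Suppose that (A1) fails for $\bar x+V$. Then $\bar x+V$ lies in no $\operatorname{int}L$. Take $a$ as in (1), and a rational $\rho$ with $a\bar x\le\rho<\lceil a\bar x\rceil$. Let

$$P=(C+V)\cap\{ax\le\rho\},$$

where the rational box $C$ is so large that $P$ contains $\bar x$ and an integral point. Each iterate contains $P_I$, and so it is invariant under translation by $V$. If an iterate $Q$ contains $\bar x+V$, then each $Q^L$ contains a point of $\bar x+V$, and hence all of it. Thus every iterate contains $\bar x$, which violates the valid inequality $ax\le\lfloor a\bar x\rfloor$.

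Suppose that (A2) fails for $H=\{ax=\beta\}$, the side $ax>\beta$, and the set $D$. We may enlarge $D$ to an integral polytope of dimension $m-1$. Choose a rational point $p$ with $ap=\beta+1/2$, and let

$$P=\operatorname{conv}(D\cup\{p\})+W_H.$$

Then $P_I=D+W_H$, and $ax\le\beta$ is valid for it. Let $Q$ be an iterate that violates this inequality. The set $\operatorname{int}Q$ lies in $\{ax>\beta\}$, and its closure contains $D+W_H$. So it is not usable.

In case (a), each $Q^L$ then contains a point of $\operatorname{int}Q$, and so violates the inequality.

In case (b), some compact set $X\subseteq\operatorname{int}Q$ is not covered. Each $Q^L$ contains a pyramid $\operatorname{conv}(D\cup\{x_L\})$ with $x_L\in X$. Fix $q\in\operatorname{relint}D$. Since $X$ is bounded and has positive distance from $H$, there is one $\varepsilon>0$ for which all these pyramids contain $q+\varepsilon a$. So $\mathcal L(Q)$ violates the inequality. ∎

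**Proof of Corollary 3.** For necessity, write $L_0=\{x:a_jx\le\beta_j,\ j\in J\}$ using its facets. Let $C$ be an integral box with $L_0\subseteq\operatorname{int}C$. Put

$$K=\{(x,y):x\in C,\ \tau\le y\le\beta_j-a_jx\ \text{ for all }j\in J\},$$

where $\tau<0$ is so small that $\operatorname{proj}K=C$. Then $y\le0$ is an $L_0$-cut for $K$. Its critical faces are the faces $G$ of $(L_0)_I$ that meet $\operatorname{int}L_0$, and $N(G)=C$ for each of them. Theorem 1(b) gives the stated condition.

For sufficiency, let $M$ be a critical face of an $L_0$-cut for a compact relaxation. By Lemma 2(i), $\operatorname{relint}M\subseteq\operatorname{int}L_0$. Since $M$ is integral, $M\subseteq(L_0)_I$. The smallest face $G$ of $(L_0)_I$ containing $M$ meets $\operatorname{int}L_0$, and $\operatorname{relint}M\subseteq\operatorname{relint}G$. Intersecting the open set given for $G$ with $\operatorname{aff}N(M)$ shows that $M$ is $\mathcal L$-included in the limit. Theorem 1(b) applies. ∎

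**Proof of Corollary 4.** For necessity, let $G$ be an integral lattice-free polytope and let $x_0\in\operatorname{int}G$ be rational. Let $P=\operatorname{conv}((G\times\{0\})\cup\{(x_0,1)\})$. The inequality $y\le0$ is valid for $P_I$, and $G$ is a critical face. By the necessity part of Theorem 1(b), $\operatorname{int}G$ is covered in the limit.

For sufficiency, consider any integral lattice-free polyhedron. A compact subset of its interior lies in the interior of the convex hull of finitely many of its integral points. So its interior is covered in the limit. This applies to the splits, and therefore $\mathcal L$ is $\mathbb R^m$-adequate in the limit.

Let $M$ be a critical face of an inequality valid for $P_I$. By Lemma 2(i), $\operatorname{relint}M$ contains no integral point. After an affine unimodular change of coordinates, $M=M'\times\{0\}$ with $M'\subseteq\mathbb R^{\dim M}$. Then $M'\times\mathbb R^{m-\dim M}$ is an integral lattice-free polyhedron whose interior contains $\operatorname{relint}M$. Hence $M$ is $\mathcal L$-included in the limit. Now apply Theorem 1(b) to each of finitely many inequalities defining $P_I$. ∎

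**Proof of Corollary 5.** The family contains the splits, so Theorem 1(a) applies. By the necessity part of Theorem 1(b), it suffices to show that a critical face $M$ is $\mathcal L$-included whenever $\operatorname{relint}M$ is covered in the limit.

Let $X_1\subseteq X_2\subseteq\cdots$ be compact sets with union $\operatorname{relint}M$, where $X_1$ is a ball of $\operatorname{aff}M$ with center $x_0$. For each $i$, choose a member $\{h_{i1}\le0,\dots,h_{ik}\le0\}$ of $\mathcal L$ whose interior contains $X_i$, scaled so that $h_{ij}(x_0)=-1$. The functions $h_{ij}$ are negative on $X_1$, so their restrictions to $\operatorname{aff}M$ have bounded coefficients. Along a subsequence these restrictions converge to functions $h_1,\dots,h_k$.

We have $h_j\le0$ on $M$ and $h_j(x_0)=-1$, so $h_j<0$ on $\operatorname{relint}M$. At each integral point of $\operatorname{aff}M$ we have $\max_jh_{ij}\ge0$ for all $i$, and hence $\max_jh_j\ge0$.

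Since $M$ is integral, there is an affine projection $\pi$ of $\mathbb R^m$ onto $\operatorname{aff}M$ that maps integral points to integral points. The polyhedron $\{x:h_j(\pi(x))\le0,\ j=1,\dots,k\}$ belongs to $\mathcal L$, and its interior contains $\operatorname{relint}M$. ∎
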